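# Regular Languages of Infinite Binary Trees and Path Logics with Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over labeled infinite binary trees, we compare monadic second-order logic (MSO) with path logic extended by the equal-level relation. We show that every MSO-sentence is equivalent to a prefix of quantifiers over sets of levels, followed by the condition that an automaton on finite trees accepts all initial parts of the tree. It follows that synchronized path logic contains all of MSO once finite word automata may read the tuples of nodes of a level from left to right. The resulting logic has a decidable model-checking problem over regular trees. Products in a single non-solvable group suffice for the inclusion. Aperiodic monoids do not suffice, and neither do solvable ones unless non-uniform $\mathrm{ACC}^0$ equals $\mathrm{NC}^1$.

Even without automata on levels, synchronized path logic defines every regular language that is insensitive to finite initial segments of leftmost paths. Such languages need arbitrarily many priorities. The logic also expresses that there are uncountably many marked paths, which chain logic cannot. So the equal-level relation makes new *regular* properties definable.

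## 1 Introduction

Two decidability theorems govern the logic of the infinite binary tree. By Rabin's theorem [Rab69], its MSO-theory is decidable. By a theorem of Thomas [Tho92], one may add the equal-level relation $E$ if set quantifiers range only over chains, that is, subsets of paths. The two results cannot simply be merged, since MSO with $E$ is undecidable.

Spelten, Thomas and Winter [STW11], building on Bès [Bès08], carried the second theorem over to trees whose directions come from an infinite structure. They divide the work between a vertical logic, which speaks about paths, and a horizontal logic, which speaks about the children of a node. Their last theorem marks a limit: if the horizontal logic is MSO on entire levels, decidability fails already for the binary tree.

We ask how much of Rabin's logic is given up in exchange for synchronization. It is well known that $E$ yields properties outside MSO [Tho92]. For this reason path logic with $E$ also appears among the logics for hyperproperties [CFHH19]. One might expect that $E$ is of no help for properties *inside* MSO, because tree automata have no access to the level structure. One might also expect that path quantifiers cannot replace the infinite strategies on which these automata rest. We show that both expectations are wrong for labeled infinite binary trees with distinguished left and right successors. Write $\mathrm{PL}[E]$ for path logic with $E$ over such trees.

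Our first result is a normal form for MSO (Theorem 3). Every regular tree language has a definition

$$\forall Y_1\,\exists Y_2\cdots\forall Y_{k-1}\,\exists Y_k\ \forall n:\quad \mathcal D\text{ accepts the first }n\text{ levels},$$

where the $Y_i$ range over infinite sets of levels and $\mathcal D$ is a deterministic automaton on finite trees. A set of levels is coded by one path. Hence the only thing $\mathrm{PL}[E]$ lacks for expressing all of MSO is the evaluation of finite trees.

This evaluation can be handed to the horizontal dimension. We let a word automaton, given as a finite monoid, read the tuples of nodes of one level in lexicographic order. In contrast to the undecidable logic of [STW11], the automaton sees only this order and a definable letter at each tuple. The extended logic is decidable over regular trees, and it contains both MSO and chain logic with $E$ (Theorem 6). Thus the logics of Rabin and Thomas have a common decidable extension built from word automata alone. Any non-solvable group suffices, and Theorem 13 shows that this is optimal unless $\mathrm{ACC}^0=\mathrm{NC}^1$.

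We then turn to $\mathrm{PL}[E]$ itself. It defines every regular language that is *tail-invariant*, meaning that finite initial segments of leftmost paths do not matter (Theorem 9). These languages occur arbitrarily high in the index hierarchy of alternating parity automata (Proposition 10). It also defines the regular property of having uncountably many marked paths, which is not definable in chain logic (Proposition 11 and Theorem 12).

Decidable logics that combine MSO with some synchronization are known. Examples are the hierarchical fragment of quantified CTL with imperfect information [BMM16] and first-order logic with a game quantifier on automatic presentations [Kai06]. In these logics, quantification over arbitrary tree labelings or over infinite strategies is a primitive. Here it is eliminated. To our knowledge, the normal form and the definability results above are new.

Several of the tools are borrowed. The normal form iterates, with the help of determinacy, the compactness argument that Rabin used for a single Büchi condition [Rab70]. The passage from trees to words is Barrington's method [Bar89], and monoid quantifiers come from [BIS90]. The decision procedure uses the kind of recursion familiar from morphic words [CT02]. The coding of sets in Section 5 is related to the use of functions with infinite preimages by Elgot and Rabin [ER66]. Random linear hashing as a test for largeness goes back to Sipser [Sip83].

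Section 2 fixes the terminology. Section 3 proves the normal form, and Section 4 treats automata on levels. Section 5 is devoted to $\mathrm{PL}[E]$, and Section 6 contains the two undefinability results.

## 2 Terminology

Let $T=\{0,1\}^*$ and let $\Sigma$ be a finite alphabet. A *tree* is a map $t:T\to\Sigma$. The *level* of a node $u$ is $|u|$, and the subtree at $u$ is given by $t_u(v)=t(uv)$. We view $t$ as the structure $(T,S_0,S_1,\preceq,(P_a)_{a\in\Sigma})$, with the two successor relations, the prefix order and the label predicates. The relation $E(u,v)$ holds if $|u|=|v|$. A path is identified with its sequence of directions $\pi\in\{0,1\}^\omega$.

A set of trees is *regular* if it is MSO-definable without $E$. A single tree is *regular* if a finite automaton computes $t(u)$ from $u$.

*Chain logic* is the restriction of MSO to quantifiers over subsets of paths, without $E$. The logic $\mathrm{PL}[E]$ has quantifiers over nodes and paths, and may use $E$.

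In $\mathrm{PL}[E]$ a level is represented by any of its nodes. A set $Y\subseteq\mathbb N$ of levels is represented by the path $\pi$ with $\pi(n)=1$ iff $n\in Y$. So we may freely use MSO over $(\mathbb N,<)$ on the levels, and quantify over $\omega$-words on any finite alphabet. A chain is given by a path and a set of levels, so $\mathrm{PL}[E]$ has the same expressive power as chain logic with $E$.

We use *parity games* in the following format. There is a set $V$ of positions, and each position has a set of *options*. An option is a nonempty family of pairs $(v',p)\in V\times\{0,\dots,k\}$. In each round Eve chooses an option of the current position, and loses if there is none. Adam then chooses a member $(v',p)$. The round has priority $p$, and play continues at $v'$. Eve wins an infinite play if the limit superior of the priorities is even.

These games are determined, without any restriction on cardinalities. Eve's winning positions are given by

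$$\theta_kZ_k\cdots\mu Z_1\,\nu Z_0.\ \Phi(Z_0,\dots,Z_k). \tag{1}$$

Here $\theta_i$ is the greatest fixed point for even $i$ and the least one for odd $i$. The set $\Phi(Z_0,\dots,Z_k)$ consists of the positions with an option all of whose members $(v',p)$ satisfy $v'\in Z_p$ [EJ91, Wal02].

A *parity tree automaton* $\mathcal A=(Q,q_I,\Delta,\Omega)$ has transitions $\Delta\subseteq Q\times\Sigma\times Q\times Q$ and priorities $\Omega:Q\to\{0,\dots,k\}$. Its *acceptance game* on $t$ starts at $(\varepsilon,q_I)$. At $(u,q)$, Eve chooses a transition $(q,t(u),q_0,q_1)$ and Adam chooses a direction $i$. The round has priority $\Omega(q)$ and leads to $(ui,q_i)$. Eve's winning strategies are the accepting runs. The regular languages are, effectively, those recognized by such automata (see [Tho97]).

## 3 Parity Games with Deadlines

In this section we replace the parity condition by a safety condition, one priority at a time. The player who wants to see a priority infinitely often has to announce in advance by which levels this will happen.

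Fix an automaton $\mathcal A$ and a tree $t$. We may assume that $k\ge2$ is even and, after adding a rejecting sink, that a transition exists for every state and letter. The *owner* of a number $i$ is Eve if $i$ is even and Adam otherwise. In a play of the acceptance game, let $p_m$ be the priority of the round played on level $m$.

Let $Y_1,\dots,Y_k$ be infinite sets of levels. The set $Y_j$ cuts $\mathbb N$ into finite intervals, each containing exactly one element of $Y_j$, as its last element. A play has the *miss* $(y,j)$ if $y\in Y_j$ and $p_m<j$ for all $m$ in the interval that ends with $y$. Misses are ordered lexicographically.

For $0\le i\le k$, the game $G_i(Y_1,\dots,Y_i)$ has the moves of the acceptance game and the following winning condition:

- If the play has a miss $(y,j)$ with $j\le i$, take the least such miss. The owner of $j$ loses.
- Otherwise the parity condition decides.

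Thus $G_0$ is the acceptance game.

The misses can be monitored with a finite memory. Its value is either a subset of $\{1,\dots,i\}$, initially empty, or a final verdict. In round $m$, first add all $j\le\min(i,p_m)$. If some $j\le i$ with $m\in Y_j$ is absent, the least such $j$ determines the verdict. Otherwise remove all $j$ with $m\in Y_j$. With this memory $G_i$ becomes a parity game, so it is determined.

**Lemma 1.** *Let $1\le i\le k$ and let $Y_1,\dots,Y_{i-1}$ be infinite. The owner of $i$ wins $G_{i-1}(Y_1,\dots,Y_{i-1})$ iff there is an infinite $Y_i$ such that this player wins $G_i(Y_1,\dots,Y_i)$.*

*Proof.* Call a play *bad* if it has a miss of index at most $i$, and the least one has index $i$. Bad plays are lost in $G_i$ by the owner of $i$. All other plays have the same winner in both games. Hence a winning strategy of this player in $G_i$ also wins $G_{i-1}$.

Conversely, let $\sigma$ be a winning strategy of this player in $G_{i-1}$. It suffices to find $Y_i$ such that no play consistent with $\sigma$ is bad.

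Consider a play consistent with $\sigma$ that has no miss of index below $i$. Then $\limsup p_m\ge i-1$: this is trivial for $i=1$, and otherwise follows because $Y_{i-1}$ is infinite. The play is decided by the parity condition and won by the owner of $i$. Therefore $\limsup p_m\ge i$.

Now let $y\ge-1$. Consider the finite plays consistent with $\sigma$ in which no miss of index below $i$ has occurred, and in which all rounds after round $y$ have priority below $i$. They form a finitely branching tree. By the previous paragraph it has no infinite branch, so it is finite by König's lemma. Choose $F(y)>y$ such that none of these plays includes round $F(y)$.

Put $Y_i=\{F(-1),F(F(-1)),\dots\}$. If a play consistent with $\sigma$ has a miss $(z,i)$, then by the choice of $F$ it also has a miss $(z',j)$ with $z'\le z$ and $j<i$. So it is not bad. ∎

An *evaluator* over an alphabet $\Gamma$ is a tuple $\mathcal D=(D,e,\delta,F)$ with $D$ finite, $e\in D$, $F\subseteq D$ and $\delta:\Gamma\times D\times D\to D$. For a $\Gamma$-labeled tree $s$ and $|u|\le n$, put

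$$\mathrm{val}_n(u)=\begin{cases}e&\text{if }|u|=n,\\ \delta\big(s(u),\mathrm{val}_n(u0),\mathrm{val}_n(u1)\big)&\text{if }|u|<n.\end{cases}$$

We say that $\mathcal D$ *accepts $s$ up to level $n$* if $\mathrm{val}_n(\varepsilon)\in F$. By $t\otimes\bar Y$ we denote the tree that labels $u$ with $t(u)$ and with the set $\{j: |u|\in Y_j\}$.

**Lemma 2.** *From $\mathcal A$ one can construct an evaluator $\mathcal D$ such that, for all $t$ and all infinite $Y_1,\dots,Y_k$, Eve wins $G_k(\bar Y)$ iff $\mathcal D$ accepts $t\otimes\bar Y$ up to every level.*

*Proof.* A play without misses has limit superior $k$, which is even. So Eve wins a play of $G_k$ iff the memory never reaches a verdict against her. She has finitely many choices in each round. By König's lemma, she can avoid this verdict forever iff she can avoid it for $n$ rounds, for every $n$.

Let $\mathrm{val}_n(u)$ be the set of pairs $(q,\mathit{mem})$ such that Eve, starting at $(u,q)$ with memory $\mathit{mem}$, can ensure that there is no verdict against her on arrival at level $n$. For $|u|=n$ this is a fixed set $e$.

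For $|u|<n$, let $\mathit{mem}'$ be the updated memory. It depends only on $\mathit{mem}$, on $\Omega(q)$ and on the label of $u$ in $t\otimes\bar Y$. The pair $(q,\mathit{mem})$ belongs to $\mathrm{val}_n(u)$ iff some transition $(q,t(u),q_0,q_1)$ satisfies $(q_i,\mathit{mem}')\in\mathrm{val}_n(ui)$ for $i=0,1$. This defines $\delta$. The accepting values are the sets containing $(q_I,\emptyset)$. ∎

**Theorem 3.** *Let $L$ be recognized by a parity tree automaton with priorities in $\{0,\dots,k\}$, where $k\ge2$ is even. One can construct an evaluator $\mathcal D$ such that a tree $t$ belongs to $L$ iff*

$$\forall Y_1\,\exists Y_2\cdots\forall Y_{k-1}\,\exists Y_k\ \forall n:\quad\mathcal D\text{ accepts }t\otimes\bar Y\text{ up to level }n,$$

*where the $Y_i$ range over the infinite subsets of $\mathbb N$.*

*Proof.* For even $i$, Lemma 1 says that Eve wins $G_{i-1}$ iff she wins $G_i$ for some $Y_i$. For odd $i$, Lemma 1 and determinacy show that she wins $G_{i-1}$ iff she wins $G_i$ for all $Y_i$. Apply this for $i=1,\dots,k$, and then use Lemma 2. ∎

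## 4 Word Automata on Tree Levels

An $r$-tuple of nodes on level $n$ is a word of length $n$ over $\{0,1\}^r$. We order these words lexicographically. For $r=1$ this is the left-to-right order of the level.

Let $\mathcal N$ be a class of finite monoids. The logic $\mathrm{PL}[E,\mathcal N]$ extends $\mathrm{PL}[E]$ by the following rule. Suppose that $N\in\mathcal N$, that $h\in N$, and that $\varphi_g(x_1,\dots,x_r)$ is a formula for each $g\in N$, possibly with further free variables. Then

$$\Big[\prod_{\bar x\text{ on level }n}(\varphi_g)_{g\in N}=h\Big]$$

is a formula, which binds $\bar x$ and has the level $n$ as a free variable. The *letter* of a tuple $\bar x$ is the first $g$, in a fixed enumeration of $N$, for which $\varphi_g(\bar x)$ holds. It is $1$ if there is no such $g$. The formula says that the product of the letters of all tuples on level $n$, in lexicographic order, is $h$.

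We code an assignment of the free variables by a single $\omega$-word with one track per variable. A path is coded by itself and a node $u$ by $u\square^\omega$.

**Proposition 4.** *Over a regular tree, every formula of $\mathrm{PL}[E,\mathcal N]$ defines an $\omega$-regular set of codes. An automaton for this set can be computed from the formula and the tree.*

*Proof.* We use induction. Atomic formulas are immediate. Connectives and quantifiers are handled by the closure properties of $\omega$-regular languages.

Consider a product formula, and let $\beta$ code its free variables, including $n$. Take one deterministic transition system, with state set $P$ and transition function $\eta$, that recognizes each $\varphi_g$ under a suitable Muller condition.

The letter of a tuple $\bar x$ on level $n$ depends only on the state $p$ reached after $n$ input symbols and on the rest of $\beta$. Call it $v_n(p)$. The map $v_n:P\to N$ is definable from $\beta$ in MSO over $(\mathbb N,<)$. For $m<n$ put

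$$v_m(p)=\prod_{b\in\{0,1\}^r}v_{m+1}\big(\eta(p,(\beta(m),b))\big),$$

with the factors in lexicographic order. The required product is the value of $v_0$ at the initial state. The sequence $v_0,\dots,v_n$ takes its values in the finite set $N^P$, so it can be guessed and checked in MSO over $(\mathbb N,<)$. Büchi's theorem completes the step. ∎

For the next lemma we use the theorem of Maurer and Rhodes [MR65]: if $G$ is a finite simple non-abelian group, then every function $G^m\to G$ can be written as a product of variables and constants. A finite monoid is *solvable* if all groups contained in it are solvable, and *aperiodic* if all of them are trivial.

**Lemma 5.** *Let $N$ be a non-solvable finite monoid and $\mathcal D$ an evaluator. The statement "$\mathcal D$ accepts $t\otimes\bar Y$ up to level $n$" is effectively expressible in $\mathrm{PL}[E,\{N\}]$.*

*Proof.* Some group contained in $N$ has a simple non-abelian quotient $G$. To test a product in $G$, choose a preimage for each letter and take the disjunction over the preimages of the result. So we may compute in $G$.

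Embed $D$ into $G^\ell$ for some $\ell$, and extend $\delta$ arbitrarily to arguments from $G^\ell$. For each label $c$ and coordinate $j$, write the $j$-th coordinate of $\delta(c,\cdot,\cdot)$ as a product of variables and constants. By padding with $1$, we may assume that all these products have $2^r$ factors $f(c,j,b)$, indexed by $b\in\{0,1\}^r$. Each factor is either a constant from $G$ or a pair $(i,j')$, which stands for coordinate $j'$ of the value of child $i$.

Write $s=t\otimes\bar Y$. A word $b_0\cdots b_{n-1}$ over $\{0,1\}^r$ drives a process whose configurations are pairs $(u,j)$ and elements of $G$:

- From $(u,j)$, the symbol $b$ leads to $(ui,j')$ if $f(s(u),j,b)=(i,j')$. It leads to $g$ if this factor is the constant $g$.
- From $g\in G$, the symbol $(0,\dots,0)$ leads to $g$. All other symbols lead to $1$.

The *result* of a final configuration $g$ is $g$. The result of a final configuration $(u,j)$ is the $j$-th coordinate of $e$.

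Start from a configuration at time $m$, and multiply the results of all continuations $b_m\cdots b_{n-1}$ in lexicographic order. For a configuration $g$, this product is $g$. By downward induction on $m=|u|$, for a configuration $(u,j)$ it is the $j$-th coordinate of $\mathrm{val}_n(u)$. Hence the $j$-th coordinate of $\mathrm{val}_n(\varepsilon)$ is the product, over all $r$-tuples on level $n$, of the results of the process started at $(\varepsilon,j)$.

The result for a given tuple is definable in $\mathrm{PL}[E]$. The nodes visited by the process lie on one path, and the remaining components of the configurations form a word over a finite alphabet. We quantify over this path and this word, and check the transitions level by level. Acceptance is now a Boolean combination of product formulas. ∎

Theorem 3, Lemma 5 and Proposition 4 together give the main result.

**Theorem 6.** *Let $\mathcal N$ contain a non-solvable monoid. Over labeled infinite binary trees, every sentence of MSO, and every sentence of chain logic with $E$, can be effectively translated into $\mathrm{PL}[E,\mathcal N]$. The model-checking problem for $\mathrm{PL}[E,\mathcal N]$ over regular trees is decidable.*

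For instance, products in the alternating group $A_5$ suffice, and they need not be nested.

## 5 Synchronization Alone

We now return to $\mathrm{PL}[E]$. The common idea of this section is that information about a node need not be stored on the level of that node. It can be stored arbitrarily far down the tree.

### 5.1 Tail-invariant languages

A *head* is a node that is the root or ends with $1$. The *spine* of a head $g$ is $g0^*$. Under the usual coding of infinitely branching trees by binary trees, the heads are the vertices, and the children of $g$ are the heads $g0^n1$.

For $m\ge|g|$, let $g[m]$ be the node of the spine of $g$ on level $m$. Two heads $g,h$ are *equivalent* if $t_{g[m]}=t_{h[m]}$ for some $m$, and hence for all larger $m$. Let $\mathrm{rep}(g)$ be the least head equivalent to $g$ in the length-lexicographic order. The heads of this form are called *representatives*.

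Using $E$, we can express that two nodes arise from two given nodes of the same level by appending the same word. So equality of subtrees on a level is definable in $\mathrm{PL}[E]$. The length-lexicographic order is definable too, and therefore so is $\mathrm{rep}$.

**Lemma 7.** *There is a $\mathrm{PL}[E]$-formula $\mathrm{name}(x,\gamma)$, where $\gamma$ ranges over the $\omega$-words on a finite alphabet, with the following property. In every tree, the sets $\{x:\mathrm{name}(x,\gamma)\}$ are exactly the sets of representatives.*

*Proof.* The alphabet is the disjoint union of $\{0,1\}$, $\Sigma$ and $\{\square,\#\}$.

Each occurrence of a letter $a\in\Sigma$ in $\gamma$ determines a *test* $(m,w,a)$. Here $w$ is the maximal, possibly empty, block of directions immediately before this occurrence, and $m$ is the position at which $wa$ begins. A head $g$ *passes* the test if $|g|\le m$ and $t(g[m]w)=a$. This is expressible in $\mathrm{PL}[E]$, because each direction of $w$ is written on the level at which it is to be taken.

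Each occurrence of $\#$ closes a *window*, which extends back to the previous $\#$ or to the beginning of $\gamma$. The window *names* the least head that passes all its tests, if there is one. Let $\mathrm{name}(x,\gamma)$ say that $x$ is a representative and is named by some window.

Let $g$ be a representative. We show that a window naming $g$ can be started at any position. Only finitely many heads $h$ precede $g$, and none of them is equivalent to $g$. Treat them one after another. For a given $h$, write $\square$ until the next free position $m$ is at least $|g|$. Since $t_{g[m]}\ne t_{h[m]}$, there is a word $w$ with $t(g[m]w)\ne t(h[m]w)$. Write $w$, followed by $t(g[m]w)$. Then $g$ passes this test and $h$ fails it. After the last $h$, write $\#$.

Given a set of representatives, enumerate it and concatenate windows for its members. If the set is finite, end with $\square^\omega$. ∎

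**Corollary 8.** *Every sentence of MSO with $E$ can be translated into a $\mathrm{PL}[E]$-sentence that is equivalent to it on all trees in which distinct heads are inequivalent. If $|\Sigma|\ge2$, a tree with independent uniformly random labels has this property almost surely.*

*Proof.* Code a set $X$ of nodes by the set of heads $\{u1:u\in X\}$, and apply Lemma 7. For the second claim, distinct heads have disjoint spines. Two given distinct nodes of a level carry equal subtrees with probability zero, and there are countably many such pairs. ∎

On an arbitrary tree we can only quantify over representatives. This is enough for the following class of languages.

A *tail bisimulation* is a relation $R$ between trees such that, whenever $s\,R\,s'$, there are $i,j\in\mathbb N$ with

$$s(0^{i+n})=s'(0^{j+n})\quad\text{and}\quad s_{0^{i+n}1}\ R\ s'_{0^{j+n}1}\qquad\text{for all }n.$$

A language is *tail-invariant* if it does not distinguish trees related by a tail bisimulation. In terms of infinitely branching trees, finitely many children may be changed at every vertex simultaneously.

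**Theorem 9.** *Every tail-invariant regular tree language is definable in $\mathrm{PL}[E]$.*

*Proof.* Let $\mathcal A$ recognize such a language $L$, and let $t$ be a tree. Define trees $s^g$, for all representatives $g$, by

$$s^g(0^n)=t(g0^n),\qquad (s^g)_{0^n1}=s^{\mathrm{rep}(g0^n1)}.$$

The pairs $(t_h,s^{\mathrm{rep}(h)})$, for all heads $h$, form a tail bisimulation. To see this, let $g=\mathrm{rep}(h)$, choose $m$ with $t_{h[m]}=t_{g[m]}$, and put $i=m-|h|$ and $j=m-|g|$. From these offsets on, the spine labels agree. The corresponding side subtrees are $t_{h'}$ and $s^{\mathrm{rep}(h')}$ for $h'=g0^{j+n}1$, and they are again related. Hence $t\in L$ iff $s^\varepsilon\in L$.

Consider the following parity game. Its positions are the pairs $(g,q)$ of a representative and a state. An option at $(g,q)$ is given by two sequences of states $(q_n)$ and $(q'_n)$ such that

- $q_0=q$,
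- $(q_n,t(g0^n),q_{n+1},q'_n)\in\Delta$ for all $n$, and
- $\limsup\Omega(q_n)$ is even.

Its $n$-th member leads to $(\mathrm{rep}(g0^n1),q'_n)$ with priority $p_n=\max\{\Omega(q_0),\dots,\Omega(q_n)\}$.

The heads of $s^\varepsilon$ correspond to the finite sequences of choices by Adam. So a strategy of Eve from $(\varepsilon,q_I)$ that never gets stuck is the same as a run on $s^\varepsilon$ that satisfies the parity condition on all paths with finitely many $1$s. The other paths correspond to the plays, and a path and its play have the same limit superior of priorities. Thus $t\in L$ iff Eve wins from $(\varepsilon,q_I)$.

It remains to express formula (1) for this game. A set of positions is a $Q$-indexed tuple of sets of representatives, so Lemma 7 lets us quantify over all such sets. The operator $\Phi$ is definable in $\mathrm{PL}[E]$, because $(q_n)$, $(q'_n)$ and $(p_n)$ are $\omega$-words along a single spine and $\mathrm{rep}$ is definable. Least and greatest fixed points of a definable monotone operator are definable by set quantification, by the Knaster–Tarski theorem. ∎

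Tail invariance does not bound the complexity of a language. To show this, we use a result of Arnold and Niwiński [AN07]. There are regular languages $W_k$ such that every language of an alternating parity automaton with priorities in $\{0,\dots,k\}$ reduces continuously to $W_k$, while $W_{k+1}$ does not.

**Proposition 10.** *Every regular tree language reduces continuously to a tail-invariant regular language. Hence, for every $k$, some regular language is definable in $\mathrm{PL}[E]$ but is recognized by no alternating parity automaton with priorities in $\{0,\dots,k\}$.*

*Proof.* Let $\mathcal A$ recognize $L$. On a tree $s$ over $\Sigma\times\{0,1\}$, consider the following game. At a position $(g,q)$, where $g$ is a head, Eve chooses a transition $(q,a,q_0,q_1)$ and infinite sets $I_0,I_1\subseteq\mathbb N$ such that $s(g0^n)=(a,i)$ for all $n\in I_i$. Adam chooses $i$ and $n\in I_i$. The round has priority $\Omega(q)$ and leads to $(g0^n1,q_i)$. Let $L'$ be the set of trees on which Eve wins from $(\varepsilon,q_I)$.

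By (1), the language $L'$ is MSO-definable. It is also tail-invariant: Eve transfers a strategy along a tail bisimulation, in either direction, by dropping finitely many elements of $I_0,I_1$ and shifting the others.

Define a continuous map $\iota$ by

$$\iota(t)(0^n)=(t(\varepsilon),\,n\bmod2),\qquad\iota(t)_{0^n1}=\iota(t_{n\bmod 2}).$$

On $\iota(t)$, the game is the acceptance game of $\mathcal A$ on $t$, with extra choices that do not affect the outcome. So $t\in L$ iff $\iota(t)\in L'$. For the second claim, take $L=W_{k+1}$ and apply Theorem 9 to $L'$. ∎

### 5.2 Uncountably many paths

Let $\Sigma=\{a,b\}$. An *$a$-path* is a path all of whose nodes carry $a$. Let $U$ be the set of trees with uncountably many $a$-paths.

The $a$-paths form a closed set, so by the Cantor–Bendixson theorem this set is uncountable iff it has a perfect subset. Thus $t\in U$ iff there is a nonempty prefix-closed set $K$ of $a$-nodes in which every node has two incomparable extensions. In particular, $U$ is regular.

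**Proposition 11.** *The language $U$ is definable in $\mathrm{PL}[E]$.*

*Proof.* Let $B=\{0=b_0<b_1<\cdots\}$ and $X$ be sets of levels. For a path $\pi$, put

$$h_m(\pi)=\sum_{n\in X,\ b_m\le n<b_{m+1}}\pi(n)\pmod 2 .$$

The following statement is expressible in $\mathrm{PL}[E]$:

> There are $B$ and $X$ as above such that for every set $Z$ of levels there is an $a$-path $\pi$ with $h_m(\pi)=1\Leftrightarrow b_m\in Z$ for all $m$.

Different sets $Z\cap B$ require different paths, so the statement implies $t\in U$.

Conversely, let $K$ witness $t\in U$. We construct $B$ and $X$ block by block. Suppose that $K$ has $N$ nodes on level $b_m$. Choose $b_{m+1}$ such that each of them has more than $N$ extensions in $K$ on level $b_{m+1}$.

Fix one of these $N$ nodes, and view the words that lead to its extensions as vectors over $\mathbb F_2$. Their differences span a space with more than $N$ elements. A uniformly random linear form vanishes on this space with probability less than $1/N$. Hence some linear form vanishes on none of the $N$ spaces. Let its coefficients define $X$ on the block.

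Now every node of $K$ on level $b_m$ can be extended within $K$ so as to obtain either value of $h_m$. For any $Z$, the required path can therefore be built one block at a time. ∎

## 6 Undefinability Results

The first result of this section shows that the use of $E$ in Proposition 11 is essential. The second shows that the automata on levels in Theorem 6 cannot be dropped.

For the first result we use the composition method for chain logic (cf. [Tho87]). We may assume that all variables range over chains. The atomic formulas say that a chain is empty, is a singleton, equals $\{\varepsilon\}$, or is contained in a label predicate or in another chain, or that two chains are singletons related by $S_0$, $S_1$ or $\preceq$.

The *$n$-type* of a tree $t$, or of a pair $(t,C)$ with a chain $C$, is its theory up to quantifier rank $n$. There are finitely many $n$-types. The $(n+1)$-type of $t$ is determined by the set of $n$-types of the pairs $(t,C)$.

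We need the following *substitution principle*. Replace the subtrees of $(t,C)$ at any set of pairwise incomparable nodes, each together with its part of $C$, by pairs of the same $n$-type. Then the $n$-type of the whole does not change. Indeed, a chain chosen in the Ehrenfeucht–Fraïssé game meets at most one of these subtrees. Duplicator copies the part outside them, follows her winning strategy in that subtree, and leaves the other subtrees empty.

**Theorem 12.** *The language $U$ is not definable in chain logic. Hence chain logic with $E$ defines more regular languages of infinite binary trees than chain logic does.*

*Proof.* Call a tree *thin* if it does not belong to $U$. We consider pairs $(c,s)$ in which $s$ is a thin tree and $c$ is a tree with two holes. We require that all proper ancestors of the holes carry $a$, and that only countably many $a$-paths of $c$ avoid the holes.

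Let $\mathcal F(c,s)$ be the set of trees with a finite or infinite derivation in the grammar

$$X\to c(X,X)\mid s .$$

The derivation that never uses $s$ yields a tree in $U$. Call a derivation *thin* if it has countably many infinite branches. A thin derivation yields a thin tree, because every $a$-path either follows such a branch or eventually stays in one copy of $c$ or $s$.

It suffices to find, for every $n$, a pair $(c,s)$ such that all trees in $\mathcal F(c,s)$ have the same $n$-type. For $n=0$ any pair will do.

Suppose that $(c,s)$ works for $n$. Write $P(t)$ for the set of $n$-types of the pairs $(t,C)$. Among the thin derivations with infinitely many occurrences of $s$, choose one whose tree $t_0$ has $P(t_0)$ maximal under inclusion. Call the nodes of $t_0$ at which these occurrences begin *exits*.

Let $e$ be an exit, and let $\theta$ be the $n$-type of a pair $(t',C')$. Put $(t',C')$ in place of the subtree of $t_0$ at $e$, and add any set of proper ancestors of $e$ to the chain. Let $f_e(\theta)$ be the set of $n$-types obtained in this way. By substitution, it depends only on $e$ and $\theta$.

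There are finitely many possible functions $f_e$, so three distinct exits $e_0,e_1,e_2$ share one function $f$. Let $c'$ be $t_0$ with holes at $e_1$ and $e_2$, so that $t_0=c'(s,s)$. We claim that

$$P(c'(t_1,t_2))=P(t_0)\qquad\text{for all }t_1,t_2\in\mathcal F(c,s). \tag{2}$$

Let $P_0$ be the set of types of those pairs $(t_0,C)$ in which $C$ lies on a path avoiding $e_1$ and $e_2$. Write $f[P]=\bigcup_{\theta\in P}f(\theta)$. The induction hypothesis and substitution give

$$P(c'(t_1,t_2))=P_0\cup f[P(t_1)]\cup f[P(t_2)].$$

The exit $e_0$ shows that $f[P(s)]\subseteq P_0$, and so $P(t_0)=P_0$. It remains to prove $f[P(t_1)]\subseteq P_0$ for every $t_1\in\mathcal F(c,s)$.

If $t_1$ has a thin derivation, then $c'(t_1,s)$ has a thin derivation with infinitely many occurrences of $s$. The inclusion then follows from the maximality of $P(t_0)$.

For arbitrary $t_1$, take a chain $C$ on a path $\pi$. Replace by $s$ every maximal subderivation that $\pi$ does not enter. By the induction hypothesis and substitution, the $n$-type of $(t_1,C)$ is unchanged. The new derivation has at most one infinite branch, so the previous case applies. This proves (2).

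The pair $(c',t_0)$ satisfies our requirements, and every tree in $\mathcal F(c',t_0)$ has the form $c'(t_1,t_2)$ with $t_1,t_2\in\mathcal F(c,s)$. By (2), all these trees have the same $(n+1)$-type. ∎

For the second result we use the following facts about non-uniform circuits. Iterated multiplication in a fixed finite monoid lies in $\mathrm{AC}^0$ if the monoid is aperiodic, and in $\mathrm{ACC}^0$ if it is solvable [BT88]. For $\mathbb Z_2$ it does not lie in $\mathrm{AC}^0$ [FSS84]. Deciding whether a product in $A_5$ equals $1$ is $\mathrm{NC}^1$-complete [Bar89].

**Theorem 13.** *If all monoids in $\mathcal N$ are aperiodic, in particular if $\mathcal N$ is empty, then some regular tree language is not definable in $\mathrm{PL}[E,\mathcal N]$. If all of them are solvable, the same holds unless non-uniform $\mathrm{ACC}^0$ equals $\mathrm{NC}^1$.*

*Proof.* For a finite group $G$, let $L_G$ be the set of trees over $G\cup\{\bot\}$ in which finitely many nodes carry group elements, and these elements have product $1$ in lexicographic order. This language is regular. For $w\in G^{2^d}$, let $t^w$ carry $w$ on level $d$ and $\bot$ elsewhere.

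We show that the truth of a fixed sentence in $t^w$ is computed from $w$ by circuits of constant depth and size $2^{O(d)}$. They use Boolean gates of unbounded fan-in and product gates for the monoids occurring in the sentence. Taking $G=\mathbb Z_2$, respectively $G=A_5$, then proves the theorem.

Split the code of an assignment into its *prefix* $\beta'$ of length $d+1$ and its *tail* $\beta''$. Well-formedness of codes is an $\omega$-regular condition, which we treat as a further atomic formula. By induction, we give each formula a finite partition of the tails, independent of $d$ and $w$. Its truth value will depend only on $w$, on $\beta'$ and on the class of $\beta''$. The circuit gets one gate for each subformula, prefix and class, which makes $2^{O(d)}$ such gates.

A label test depends only on $\beta'$ and at most one letter of $w$. Every other atomic formula is recognized by a deterministic Muller automaton. Here we classify a tail by the set of states from which it is accepted. For a connective we take the common refinement of the partitions.

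For an existential quantifier, we classify a tail by the set of classes of its extensions by one more track. Each new gate is then a disjunction of $2^{O(d)}$ earlier gates.

Finally, consider a product in $N$ over $r$-tuples on level $n$. Let $\mathcal K$ be a common refinement of the partitions of its subformulas. The tail $\beta''$ determines the ordered list of possible tails $y$ of such tuples, since it determines $\max(0,n-d-1)$. Classify $\beta''$ by the map

$$N^{\mathcal K}\to N,\qquad f\mapsto\prod_y f\big(\text{class of }(\beta'',y)\big).$$

There are finitely many such maps.

Group the tuples on level $n$ by their prefixes. This gives at most $2^{r(d+1)}$ consecutive blocks, and $\beta'$ determines which prefixes occur. Within a block, the letter of a tuple is a function $f\in N^{\mathcal K}$ of the class of its tail. This function is determined by a bounded number of earlier gates. The product of the block is the image of $f$ under the map above, so a circuit of constant size computes it. One product gate combines the blocks. ∎

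## 7 Conclusion

On labeled infinite binary trees, quantification over synchronized paths accounts for all the infinitary content of MSO. What remains is the evaluation of finite trees, and a word automaton on the levels can perform it without harm to decidability. For tail-invariant languages no such automaton is needed.

We have not characterized the regular languages definable in $\mathrm{PL}[E]$. The arguments of Section 5 use infinitely many levels, and we do not know whether $E$ lets chain logic define new regular languages of *finite* trees. Lemma 1 uses finite branching. It would be interesting to find a counterpart of Theorem 3 for the tree iterations of infinite structures studied in [STW11].
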